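# Exact Conditions for Stochastic Dominance Optimality and Efficiency of Rational Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang and Post obtained exact finite convex systems for Stochastic Dominance (SD) optimality of degrees 1 to 4 and SD efficiency of degrees 2 to 5. For discrete distributions, we determine which real degrees $N$ admit such systems and which constraints they need. Utility functions are mixtures of power shortfall functions, as in Fishburn's continuum of SD relations. Their values at $T$ outcome levels form a polyhedral cone if $1\le N\le2$. For every rational $N\ge1$, the cone is described exactly by finitely many linear matrix inequalities of order $\lceil N/2\rceil$, and this order is minimal if $T\ge N+3$. A second, explicit system uses at most $T^2$ matrix inequalities of order at most $q(T+N/2)$, where $q$ is the denominator of $N$. For irrational $N>2$ and $T\ge5$, no finite polynomial system describes the cone. The same results hold for efficiency of degree $N>2$, with $N-1$ in place of $N$.

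**Keywords:** Stochastic Dominance, Fractional Degree, Moment Problem, Convex Quadratic Programming, Semidefinite Programming.

## 1 Introduction

Stochastic Dominance (SD) compares risky prospects without fixing a utility function. A prospect is 'SD optimal' if some permissible utility function selects it from a finite choice set ([Fish74]). 'SD efficiency' is the corresponding property of portfolios ([Post03]). Tests of these properties rest on a description of the values that utility, or marginal utility, can take at $T$ given outcome levels.

Improving on [PK13], Fang and Post [FP17] give such descriptions for optimality of degree $N=1,\dots,4$ and efficiency of degree $N=2,\dots,5$. They use Linear Programming (LP) and Convex Quadratic Programming (CQP). For higher degrees their conditions are only necessary.

We settle the question for all real degrees $N\ge1$ (optimality) and $N>2$ (efficiency). Non-integer degrees are meant in the sense of [Fish76] and [Fish80]. The table summarizes the results, with SDP standing for Semidefinite Programming. The negative entries assume $T\ge N+3$.

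| Optimality | Efficiency | Exact finite description |
|---|---|---|
| real $1\le N\le2$ | real $2<N\le3$ | LP |
| rational $2<N\le4$ | rational $3<N\le5$ | CQP, but not LP |
| rational $N>4$ | rational $N>5$ | SDP, but not CQP |
| irrational $N>2$ | irrational $N>3$ | no polynomial system |

For integer degrees, exact systems follow from the classical moment problem ([KS66]). That route has been used for non-negative splines ([PA14]) and three-monotone interpolation ([CMP15]), and we claim no new method there. Our lower bounds on the matrix order apply a criterion of [Ave19], which extends [Faw19].

The main contribution concerns non-integer degrees, where every outcome level brings its own radical. [LPK25] reduce a dominance constraint of real degree to test points, but these solve nonlinear equations that depend on the distributions compared. The closest general result is Scheiderer's theorem on convex hulls of curves ([Sch24]). Applied directly, it gives matrices of order $\lceil T/2\rceil$, with no explicit form and no bound on their number.

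We improve on this in two ways. One system has matrices of the minimal order $\lceil N/2\rceil$, whatever the number of outcomes. Another is explicit and, for fixed rational $N$, has size polynomial in $T$.

The proofs are collected in the Appendix.

## 2 Preliminaries

Prospects $x_1,\dots,x_M$ have outcomes $x_{j,r}$ in scenarios $r=1,\dots,R$ with probabilities $p_r>0$. The outcome domain $\mathcal D$ is $[A,B]$, or $[A,\infty)$ if $B=\infty$. We write $y_+^\alpha$ for $y^\alpha$ if $y>0$ and for $0$ otherwise.

For real $N\ge1$, let $\mathcal W_N$ consist of the functions

$$u(x)=c+\sum_k b_kh_k(x)+\int_{\mathcal D}\left[(t-A)_+^{N-1}-(t-x)_+^{N-1}\right]d\mu(t).\tag{1}$$

Here $c\in\mathbb R$, $b_k\ge0$, and $\mu\ge0$ is a measure that makes the integral finite on $\mathcal D$. If $B<\infty$, the boundary utilities are $h_k(x)=-(B-x)^k$ for integers $1\le k<N-1$. If $B=\infty$, the only one is $h_1(x)=x$.

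For integer $N$ and $B<\infty$, Taylor's formula shows that $\mathcal W_N$ contains the smooth class $\mathcal U_N$ of [FP17]. It also contains the piecewise polynomials used in their sufficiency proof. Section 8 treats $\mathcal U_N$ itself.

**Definition 1 (SD optimality).** Prospect $x_1$ is optimal of degree $N\ge1$ if some $u\in\mathcal W_N$, not constant on the joint support, satisfies $\mathbb Eu(x_1)\ge\mathbb Eu(x_j)$ for all $j$.

**Definition 2 (SD efficiency).** A convex combination $x^*$ of the prospects is efficient of degree $N>2$ if some $u\in\mathcal W_N$ satisfies $\mathbb Eu'(x^*)=1$ and $\mathbb E[u'(x^*)(x^*-x_j)]\ge0$ for all $j$.

**Definition 3 (Order).** A set has order at most $k\ge1$ if it is a linear image of the solution set of finitely many linear matrix inequalities (LMIs) of size at most $k\times k$.

Order 1 corresponds to LP. Order 2 corresponds to constraints $y^2\le xz$ with $x,z\ge0$, which is CQP in the sense of [FP17]. Linear images, linear preimages, finite intersections and finite sums do not raise the order. We do not count linear constraints among the LMIs.

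Fix levels $z_1<\dots<z_T$ in $\mathcal D$, with $T\ge2$, and put $z_{T+1}=B$. For $\alpha\ge0$, let

$$\gamma(t)=\left((t-z_i)_+^\alpha\right)_{i=1}^T,\qquad \gamma(\infty)=\mathbf 1,\qquad \mathcal K_\alpha=\operatorname{cone}\{\gamma(t):z_1<t\le B\}.$$

Scaled to have first coordinate 1, the generators form a compact set. Hence $\mathcal K_\alpha$ is closed. By (1), the utility vectors $(u(z_s))_s$ and, for $N>2$, the finite marginal utility vectors $(u'(z_s))_s$ form the cones

$$\mathcal V_N=\mathbb R\mathbf 1+\operatorname{cone}\{h_k(z)\}-\mathcal K_{N-1},\qquad \mathcal M_N=\operatorname{cone}\{h_k'(z)\}+\mathcal K_{N-2}.\tag{2}$$

Differentiation under the integral is justified because the integrands are concave and differentiable, so their difference quotients converge monotonically.

Let $\mathcal H_\nu[l,r]$ be the cone of moment vectors $(c_0,\dots,c_\nu)$ of non-negative measures on $[l,r]$. By [KS66, Ch. IV], it is given by

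$$\begin{aligned}
\nu=2k:&\quad (c_{i+j})_{0}^{k}\succeq0,\quad \left((l+r)c_{i+j+1}-lr\,c_{i+j}-c_{i+j+2}\right)_{0}^{k-1}\succeq0;\\
\nu=2k+1:&\quad (c_{i+j+1}-l\,c_{i+j})_{0}^{k}\succeq0,\quad (r\,c_{i+j}-c_{i+j+1})_{0}^{k}\succeq0.
\end{aligned}\tag{3}$$

For a polynomial $P=\sum_j a_j\zeta^j$, we write $\langle c,P\rangle=\sum_j a_jc_j$.

## 3 Local analysis

We first study thresholds $t$ between two adjacent levels. For a multiset $F$ of real nodes, let $V(F)$ be spanned by the functions $(t-y)^{\alpha-k}$ on $t>\max F$. Here $y\in F$, and the integer $k\ge0$ is smaller than the multiplicity of $y$.

**Lemma 1 (Zeros).** If $|F|=n$ and $\alpha\in\mathbb R\setminus\{0,\dots,n-2\}$, every non-trivial combination of these functions has at most $n-1$ zeros, counted with multiplicity.

For distinct nodes this is a known Descartes-type rule ([Jain17]).

Given a linear functional $\Lambda$ and an interval $I$, call $F$ *representable* if $\Lambda$ agrees on $V(F)$ with a non-negative combination of evaluations at points of $I$.

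**Lemma 2 (Gluing).** Let $\alpha$ be non-integer, let $Y=(y_1\le\dots\le y_L)$, and let $I$ be an open interval to the right of $y_L$. Let $\Lambda$ be a linear functional on $V(Y)$ and $2\le n\le L$. If every $n$ consecutive entries of $Y$ are representable, then so are any $n$ entries.

The lemma is modelled on knot insertion ([Boe80]). A related reduction to consecutive monomials appears in [AS23]. We will repeat each level so often that consecutive entries involve only two levels. One substitution then removes the radicals.

The next two lemmas control the order. For $d\in\mathbb R^s$, put

$$f_d(t)=\sum_{i\le s}d_i(t-z_i)_+^\alpha,\qquad G_d(x)=\sum_{i\le s}d_i\left(1+(z_s-z_i)x\right)^\alpha.$$

Thus $f_d(t)=(t-z_s)^\alpha G_d(1/(t-z_s))$ for $t>z_s$.

**Lemma 3 (Contact).** Let $\alpha>0$ be non-integer and $m=\lceil\alpha\rceil$. Suppose that $d\ne0$ and $f_d\ge0$ on $(-\infty,z_s]$. Then $G_d$ is a non-zero constant, or $G_d^{(m)}>0$ on $[0,\infty)$. In particular, the zeros of $G_d$ in $[0,\infty)$ and of $f_d$ in $(z_s,\infty)$ have multiplicity at most $m$.

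Without the sign condition, the multiplicity could be $s-1$. Non-negativity to the left of $z_s$ is what removes the dependence on the number of outcomes. The proof uses a one-sided analogue of the balayage formula of [Rie38].

**Lemma 4 (Local systems of small order).** Let $\phi_0,\dots,\phi_n$ be semialgebraic functions on $(0,\varepsilon_0)$ with $\phi_j(\tau)\sim\tau^{e_j}$ as $\tau\downarrow0$, where $e_0<\dots<e_n$. Let $\mathcal P$ be a closed cone of vectors $c$ with $\sum_jc_j\phi_j\ge0$ on $(0,\varepsilon_0)$. Suppose that the first non-zero entry of every $c\in\mathcal P\setminus\{0\}$ has index at most $k$. Then some convex cone $\mathcal Q$ of order at most $\lfloor k/2\rfloor+1$ lies in the dual cone $\mathcal P^*$ and contains $(\phi_j(\tau))_j$ for all small $\tau>0$.

The proof combines [Sch24] with the idea of the Markov–Krein theorem ([KS66, Ch. III]).

## 4 Global analysis

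We now assemble descriptions of $\mathcal K_\alpha$. Intervals $(z_s,z_{s+1})$ are considered only when they are non-empty, and vectors in $\mathbb R^s$ are padded with zeros.

Let $\alpha>0$ be a non-integer rational with denominator $q$. Put

$$\Delta_i=z_{i+1}-z_i,\qquad \zeta_i(t)=\left(\frac{t-z_{i+1}}{t-z_i}\right)^{1/q},\qquad \zeta_i(\infty)=1.$$

For $2\le s\le T$, $1\le i<s$ and $0\le k<s$, consider the constraints

$$\begin{aligned}
c^{s,i}&\in\mathcal H_{q\alpha+2q(s-1)}\left[\zeta_i(z_s),\zeta_i(z_{s+1})\right],\\
\Delta_i^k\,\eta^s_{i,k}&=\left\langle c^{s,i},(1-\zeta^q)^k\zeta^{q(s-1)}\right\rangle,\\
\Delta_i^k\,\eta^s_{i+1,k}&=\left\langle c^{s,i},(1-\zeta^q)^k\zeta^{q(\alpha+s-1-k)}\right\rangle.
\end{aligned}\tag{4}$$

**Proposition 1 (Explicit systems).**

(a) For real $0\le\alpha\le1$, the cone $\mathcal K_\alpha$ is generated by $\gamma(z_2),\dots,\gamma(z_{T+1})$.

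(b) For integer $\alpha\ge0$, it consists of the vectors

$$\sum_s\left(\left\langle c^s,(1+(z_s-z_i-1)\zeta)^\alpha\right\rangle\right)_{i\le s},\qquad c^s\in\mathcal H_\alpha\left[(1+z_{s+1}-z_s)^{-1},1\right].$$

This takes at most $2T$ LMIs of order at most $\lceil(\alpha+1)/2\rceil$.

(c) For non-integer rational $\alpha>0$, it consists of the vectors

$$\sum_{s\ge2}(\eta^s_{i,0})_{i\le s}+\sum_{s=2}^{T+1}\lambda_s\gamma(z_s),$$

subject to (4) and $\lambda_s\ge0$. This takes at most $T(T-1)$ LMIs of order at most $q(T+\alpha/2)$.

**Proposition 2 (Small order).** For rational $\alpha\ge0$, the cone $\mathcal K_\alpha$ has order at most $\lceil(\alpha+1)/2\rceil$.

For the converse, let $n<T$. Let $\mathcal K_{\alpha,n}\subset\mathbb R^n$ be generated by the first $n$ coordinates of $\gamma(t)$ for $z_1<t\le z_{n+1}$.

**Proposition 3 (Obstructions).** Let $\alpha>1$.

(a) If $k=\lceil(\alpha+1)/2\rceil-1$, then $\mathcal K_{\alpha,2k+1}$ does not have order at most $k$.

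(b) If $\alpha$ is irrational, then $\mathcal K_{\alpha,3}$ is not semialgebraic.

## 5 SD optimality conditions

Let $z_1<\dots<z_T$ be the joint support of the prospects, and let $p^*_{j,s}=\mathbb P[x_j=z_s]$.

**Theorem 1 (SD optimality).** For real $N\ge1$, prospect $x_1$ is optimal of degree $N$ if and only if the following system is solvable:

$$\sum_{s=1}^Tv_s(p^*_{1,s}-p^*_{j,s})\ge0\quad(j=1,\dots,M),\qquad v_T-v_1=1,\qquad v\in\mathcal V_N.\tag{5}$$

The cone $\mathcal V_N$ has the following properties.

1. If $N\le2$, it is polyhedral.
2. If $N$ is rational, it has order at most $\lceil N/2\rceil$. No smaller order is possible if $T\ge N+3$.
3. If $N$ is rational with denominator $q$, then (2) and Proposition 1 describe it by at most $T^2$ explicit LMIs of order at most $q(T+N/2)$. For integer $N$, at most $2T$ LMIs of order at most $\lceil N/2\rceil$ suffice.
4. If $N>2$ is irrational and $T\ge5$, no finite system of polynomial equations and inequalities describes it, even with auxiliary variables.

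## 6 SD efficiency conditions

Now let $z_1<\dots<z_T$ be the distinct outcomes of $x^*$, with $x_r^*=z_{s(r)}$. As in [FP17], passing to marginal utility lowers the degree by one.

**Theorem 2 (SD efficiency).** For real $N>2$, the combination $x^*$ is efficient of degree $N$ if and only if the following system is solvable:

$$\sum_{r=1}^Rp_rv_{s(r)}(x_r^*-x_{j,r})\ge0\quad(j=1,\dots,M),\qquad \sum_{r=1}^Rp_rv_{s(r)}=1,\qquad v\in\mathcal M_N.\tag{6}$$

Statements 1–4 of Theorem 1 hold for $\mathcal M_N$ with $N-1$ in place of $N$. In particular, (6) can be written with LP constraints for real $N\le3$ and with CQP constraints for rational $N\le5$.

## 7 Illustration ($N=5$)

We show that the necessary conditions of [FP17, Theorem 1] can accept a non-optimal prospect. Take the levels $0,1,\dots,7$ and $\mathcal D=[0,7]$. Choose a continuous signed function $\rho$, supported in $[5,6]$, such that the numbers

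$$\tau_n=\int(t-5)^{4-n}(6-t)^n\rho(t)\,dt,\qquad n=0,\dots,4,$$

equal $5,2,1,2,5$. Put $\hat u(x)=-\frac1{24}\int(t-x)_+^4\rho(t)\,dt$, so that $\hat u^{(5)}=\rho$.

The function $\hat u$ and its first four derivatives vanish at 6 and 7. They have the required signs at $x\le5$, because each $(t-x)^j$ with $j\le4$ is a non-negative combination of the polynomials $(t-5)^{4-n}(6-t)^n$.

By [FP17, (33)], their quantities $\sigma_n$ equal $(-1)^n\tau_n$ on $[5,6]$ and vanish on the other intervals. Their remaining conditions ask that $\tau_n\ge0$ and that

$$5-4\varphi+\varphi^2,\qquad 2-2\varphi+2\varphi^2,\qquad 1-4\varphi+5\varphi^2,\qquad (1-\varphi)^2(5+2\varphi+5\varphi^2)$$

be non-negative for $\varphi\ge0$. All of these hold.

Suppose that some $u\in\mathcal W_5$ had the same values $\hat v$ at the eight levels. The equality $u(6)=u(7)$ excludes boundary utilities and mass on $(6,7]$. The fifth difference over $0,\dots,5$ vanishes. It is the $\mu$-integral of a B-spline that is positive on $(0,5)$, so there is no mass there either. Comparing values at $0,\dots,4$ shows that $24\mu$ on $[5,6]$ and $\rho\,dt$ integrate all quartics alike. This is impossible, because

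$$\int\left[(t-5)^2-4(t-5)(6-t)+(6-t)^2\right]^2\rho(t)\,dt=5-16+18-16+5=-4.$$

Let $x_1$ have the uniform probability vector $p$. Let the alternatives have probabilities $p\pm\varepsilon d$, where $\varepsilon>0$ is small and $d$ runs through a basis of $\{\mathbf 1,\hat v\}^\perp$. Then $\hat u$ solves the system of [FP17]. A solution of (5) would be a positive multiple of $\hat v$ plus a constant, so $x_1$ is not optimal.

## 8 Discussion

A solution of (5) or (6) may correspond to a utility function that is not $N$ times differentiable. Smoothness can also be imposed exactly.

**Proposition 4 (Smooth utility).** Let $N$ be an integer and $B<\infty$. Replace $\mathcal W_N$ by the class of $u\in\mathcal C^N[A,B]$ with $(-1)^{n+1}u^{(n)}\ge0$ for $n=1,\dots,N$. Then the utility vectors, and for $N>2$ the marginal utility vectors, are described exactly by at most $3T$ LMIs of order at most $\max\{2,\lceil N/2\rceil\}$.

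Our results have three limitations. First, for non-integer degrees the minimal order and the polynomial size come from different systems. The proof of Proposition 2 does not bound the number of LMIs, and we leave open whether one system can have both properties. Second, the negative results concern descriptions of the cones (2). They do not exclude other ways of deciding a single instance. Third, we do not treat efficiency of degree $N\le2$. The case $N=2$ is in [Post03], and below it the first-order conditions are no longer sufficient.

## Appendix: Formal proofs

Besides (3), we use the following results.

- **[Sch24, Theorem 1.3].** The closed convex hull of a one-dimensional semialgebraic subset of $\mathbb R^n$ has order at most $\lfloor n/2\rfloor+1$.
- **[Ave19], main theorem, applied to linear forms and dualized.** Let $K$ be a closed, pointed, full-dimensional convex cone. Suppose that there are arbitrarily large finite sets $S\subset K$ such that, for every $k$-element subset $S'\subset S$, some element of $K^*$ vanishes on $S'$ and is positive on $S\setminus S'$. Then $K$ does not have order at most $k$.
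- **[Kar64].** If $n\ge2$ and $\alpha>n-2$, then $\det[(t_j-y_i)_+^\alpha]_{i,j=1}^n\ge0$ for increasing sequences $(t_j)$ and $(y_i)$.
- **[KS66, Ch. XI].** If all initial segments of a list of smooth functions have positive Wronskians on an interval, then each segment has positive determinants at increasing points of that interval.

**Proof of Lemma 1.** We use induction on $n$. Let $a=\max F$ have multiplicity $r$. Divide by $(t-a)^\alpha$ and put $x=1/(t-a)>0$. The terms at $a$ become a polynomial in $x$ of degree less than $r$. If all other coefficients vanish, we are done.

A term $(t-y)^{\alpha-k}$ with $y<a$ becomes a positive multiple of $x^k(x-y')^{\alpha-k}$, where $y'=-1/(a-y)<0$. Since $y'\ne0$, these functions are related to the functions $(x-y')^{\alpha-k}$ by an invertible triangular matrix.

Differentiate $r$ times. The polynomial disappears. The factors $(\alpha-k)\cdots(\alpha-k-r+1)$ are non-zero, because $k+r-1\le n-2$. We obtain a non-trivial combination with $n-r$ nodes and exponent $\alpha-r\notin\{0,\dots,n-r-2\}$. It has at most $n-r-1$ zeros, and Rolle's theorem gives the claim. □

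**Proof of Lemma 2.** We use induction on the distance between the first and last positions of the chosen entries $F$. If they are not consecutive, write $F=C+a+c$, where $a$ and $c$ are the first and last entries. Let $b$ be an unused entry positioned between them. By induction, $C+a+b$ and $C+b+c$ are representable. If $b=a$ or $b=c$, one of these multisets is $F$. So assume $a<b<c$.

Choose a finite set $Z\subset I$ of at least $n$ points that supports both representations. By Farkas' lemma, it suffices to show that $\Lambda\ge0$ on the polyhedral cone

$$\{f\in V(F):f\ge0\text{ on }Z\}.$$

This cone is pointed by Lemma 1. We may therefore take $f$ on an extreme ray, so that $f$ vanishes at distinct points $t_1,\dots,t_{n-1}\in Z$.

For $y\in[a,c]$, Lemma 1 gives a unique $g_y\in V(C+y)$ with

$$g_y(t_1)=\dots=g_y(t_{n-2})=0,\qquad g_y(t_{n-1})=1.$$

The space $V(C+y)$ is spanned by $V(C)$ and the divided difference of $\xi\mapsto(t-\xi)^\alpha$ over $C+y$. That difference is continuous in $y$, and hence so is $g_y(t)$.

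By Lemma 1, $g_y\notin V(C)$. For $y\ne y'$, the difference $g_y-g_{y'}$ is therefore a non-zero element of $V(C+y+y')$. It vanishes at $t_1,\dots,t_{n-1}$, and so nowhere else. For every other $t\in I$, the map $y\mapsto g_y(t)$ is thus injective and continuous, hence monotone.

The elements of $V(F)$ that vanish at $t_1,\dots,t_{n-1}$ form a line. For some real $\kappa$, it follows that

$$f=\kappa(g_c-g_a)=\kappa(g_c-g_b)+\kappa(g_b-g_a).$$

By monotonicity, both summands have the sign of $f$ throughout $I$, so they are non-negative on $Z$. They lie in $V(C+b+c)$ and $V(C+a+b)$, respectively. Hence $\Lambda(f)\ge0$. □

**Proof of Lemma 3.** For $\delta>0$ and $x\ge0$, the substitution $w=\rho(1+\delta x)/(\delta(1+\rho x))$ in the beta integral gives

$$\int_0^\delta\frac{(\delta-\rho)^\alpha\rho^{m-\alpha-1}}{(1+\rho x)^{m+1}}\,d\rho=\mathrm B(m-\alpha,\alpha+1)\,\delta^m(1+\delta x)^{\alpha-m}.$$

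Take $\delta=z_s-z_i$, multiply by $d_i$ and sum over $i<s$:

$$G_d^{(m)}(x)=\frac{\alpha(\alpha-1)\cdots(\alpha-m+1)}{\mathrm B(m-\alpha,\alpha+1)}\int_0^\infty\frac{f_d(z_s-\rho)\,\rho^{m-\alpha-1}}{(1+\rho x)^{m+1}}\,d\rho.$$

The constant is positive and the integrand is non-negative. The integral vanishes only if $d_1=\dots=d_{s-1}=0$, in which case $G_d=d_s\ne0$. □

**Proof of Lemma 4.** We may assume $k\le n$. After shrinking $\varepsilon_0$, the functions are convergent Puiseux series and $\phi_0>0$. Dividing by $\phi_0$, we may assume $\phi_0=1$ and $e_0=0$. All functions then extend continuously to $\tau=0$.

*Step 1: finitely many short lists.* The first non-zero entry of any $c\in\mathcal P\setminus\{0\}$ is positive. Hence the open cones

$$\{c:c_i>0,\ |c_j|<\Gamma c_i\text{ for all }j>i\},\qquad i\le k,\quad\Gamma>0,$$

cover $\mathcal P\setminus\{0\}$. They increase with $\Gamma$, so one value of $\Gamma$ suffices, by compactness of the set of unit vectors in $\mathcal P$. For $i\le k$ and each vector of signs $\sigma$, put

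$$\psi_{i,\sigma}=\phi_i+\Gamma\sum_{j>i}\sigma_j\phi_j,\qquad S_{i,\sigma}=(\phi_0,\dots,\phi_{i-1},\psi_{i,\sigma}).$$

For small $\varepsilon<\varepsilon_0$, every initial segment of every list $S_{i,\sigma}$ has positive determinants at increasing points of $[0,\varepsilon]$. For $i=0$ this holds because $\psi_{0,\sigma}(0)=1$. For $i\ge1$, drop the constant and differentiate. The Wronskian of the first $l$ derivatives has leading coefficient

$$\prod_{j=1}^le_j\prod_{1\le j<j'\le l}(e_{j'}-e_j)>0.$$

The derivatives therefore have positive determinants on $(0,\varepsilon]$. Subtracting consecutive rows expresses the original determinants as integrals of these.

*Step 2: the cone.* Let $C_{i,\sigma}$ be the conic hull of $S_{i,\sigma}([0,\varepsilon])$. For $i=0$ it is a half-line. For $i\ge1$ it is the cone over the convex hull of a compact semialgebraic curve in $\mathbb R^i$. By [Sch24], this hull has order at most $\lfloor i/2\rfloor+1$. Homogenizing its LMIs with a non-negative variable describes $C_{i,\sigma}$, because a compact set has no non-zero recession direction.

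Identify vectors in $\mathbb R^{n+1}$ with linear functionals on the span of the $\phi_j$, and define

$$\mathcal Q=\{\Lambda:\Lambda(S_{i,\sigma})\in C_{i,\sigma}\text{ for all }i\le k\text{ and all }\sigma\}.$$

This cone has the stated order and contains the evaluations at points of $(0,\varepsilon]$.

*Step 3: $\mathcal Q\subset\mathcal P^*$.* Take $\Lambda\in\mathcal Q$ and $c\in\mathcal P\setminus\{0\}$. After scaling, Step 1 gives an $i\le k$ with $\sum_jc_j\phi_j=\psi-g_0$. Here $\psi=\sum_\sigma\lambda_\sigma\psi_{i,\sigma}$ is a convex combination, and $g_0\in U=\operatorname{span}(\phi_0,\dots,\phi_{i-1})$. If $i=0$, then $g_0=0$ and $\Lambda(\psi)\ge0$.

Otherwise choose a finite set $Z\subset[0,\varepsilon]$ of at least $i$ points that supports a representation of each $\Lambda(S_{i,\sigma})$. Consider the linear program

$$\max\{\Lambda(g):g\in U,\ g\le\psi\text{ on }Z\}.$$

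The point $g_0$ is feasible, and the feasible set contains no line. The objective is bounded above, because $\Lambda$ acts on $U$ as a non-negative combination of evaluations in $Z$. So there is an optimal vertex $g^*$, which interpolates $\psi$ at $i$ points of $Z$.

Let $g_\sigma\in U$ interpolate $\psi_{i,\sigma}$ at the same points, so that $g^*=\sum_\sigma\lambda_\sigma g_\sigma$. The error $(\psi_{i,\sigma}-g_\sigma)(\tau)$ is the determinant of $S_{i,\sigma}$ at these points and $\tau$, divided by that of $(\phi_0,\dots,\phi_{i-1})$ at these points. By Step 1, its sign does not depend on $\sigma$. The convex combination $\psi-g^*$ of the errors is non-negative on $Z$, so each error is. Therefore $\Lambda(\psi_{i,\sigma}-g_\sigma)\ge0$ for all $\sigma$, and

$$\Lambda(\psi)\ge\Lambda(g^*)\ge\Lambda(g_0).\qquad\square$$

**Proof of Proposition 1.** (a) For $\alpha=0$ or $1$, the curve $\gamma$ is piecewise constant or piecewise affine, and the claim is immediate. Let $0<\alpha<1$ and suppose that $d\cdot\gamma(z_s)\ge0$ for $s=2,\dots,T+1$. By duality, it suffices to show that $f_d\ge0$ up to $B$.

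Assume that this holds up to $z_s$, as it does for $s=1$. Truncate $d$ to its first $s$ entries. By Lemma 3, $G_d$ is non-decreasing. It is non-negative at $x=1/(z_{s+1}-z_s)$, and hence at all larger $x$. Thus $f_d\ge0$ up to $z_{s+1}$.

(b) On $(z_s,z_{s+1})$, put $\zeta=1/(1+t-z_s)$. For $i\le s$,

$$(t-z_i)^\alpha=\zeta^{-\alpha}\left(1+(z_s-z_i-1)\zeta\right)^\alpha.$$

Point masses on the stated closed $\zeta$-intervals therefore give exactly the generators of $\mathcal K_\alpha$, up to positive factors, and possibly the zero vector. The count follows from (3).

(c) Fix $s\ge2$ and $I=(z_s,z_{s+1})$. For $t\in I$ and $i<s$, write $\zeta=\zeta_i(t)$ and $\kappa=(t-z_i)^\alpha\zeta^{-q(s-1)}>0$. Since $1-\zeta^q=\Delta_i/(t-z_i)$,

$$\begin{aligned}
\Delta_i^k(t-z_i)^{\alpha-k}&=\kappa(1-\zeta^q)^k\zeta^{q(s-1)},\\
\Delta_i^k(t-z_{i+1})^{\alpha-k}&=\kappa(1-\zeta^q)^k\zeta^{q(\alpha+s-1-k)}.
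\end{aligned}\tag{7}$$

Hence $\eta^s_{i,k}=(t-z_i)^{\alpha-k}$ solves (4), with $c^{s,i}$ given by the mass $\kappa$ at $\zeta_i(t)$. For $t\in(z_1,z_2)$, the vector $\gamma(t)$ is a multiple of $\gamma(z_2)$. The convex cone described in (c) thus contains all generators of $\mathcal K_\alpha$.

Conversely, take a solution of (4) and fix $s$. Let $Y$ list each of $z_1,\dots,z_s$ exactly $s$ times. Define $\Lambda$ on $V(Y)$ by $\Lambda((t-z_i)^{\alpha-k})=\eta^s_{i,k}$.

Any $s$ consecutive entries $F$ involve at most two adjacent levels $z_i$ and $z_{i+1}$. The map $\zeta_i$ sends $I$ onto the interior of the interval in (4). By (4) and (7), the restriction of $\Lambda$ to $V(F)$ therefore lies in the closure of the cone of evaluations in $I$.

Let $E$ be the sum of the evaluations at $s$ distinct points of $I$. By Lemma 1, these form a basis of the dual of $V(F)$, so $E$ is interior to that cone. For $\varepsilon>0$, every $s$ consecutive entries are thus representable for $\Lambda+\varepsilon E$. By Lemma 2, so is $\{z_1,\dots,z_s\}$. Letting $\varepsilon\downarrow0$ gives $(\eta^s_{i,0})_{i\le s}\in\mathcal K_\alpha$, since this cone is closed.

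There are at most $T(T-1)/2$ pairs $(s,i)$. Each needs two LMIs of order at most $q\alpha/2+q(T-1)+1\le q(T+\alpha/2)$. □

**Proof of Proposition 2.** Integer exponents are covered by Proposition 1(b). Otherwise put $m=\lceil\alpha\rceil$ and $k=2\lfloor m/2\rfloor+1$. Then $k\ge m$ and $\lfloor k/2\rfloor+1=\lceil(\alpha+1)/2\rceil$. For fixed $s$, consider the closed cone

$$\mathcal P_s=\{d\in\mathbb R^s:f_d(t)\ge0\text{ for all }t<z_{s+1}\}.$$

Truncation maps $\mathcal K_\alpha^*$ into $\mathcal P_s$. By the bipolar theorem, $\mathcal P_s^*\subset\mathcal K_\alpha$.

Take $t_0\in[z_s,z_{s+1}]$ and a one-sided neighborhood of $t_0$ in this interval. Use the parameter $\tau=|t-t_0|$. If $t_0=\infty$, use $\tau=1/(t-z_s)$ and replace $f_d$ by $G_d$. These functions form an $s$-dimensional space of semialgebraic functions. Gaussian elimination gives a basis with strictly increasing orders of vanishing $e_j$ at $\tau=0$. The index of the first non-zero coefficient of a function is the number of $e_j$ below its own order of vanishing.

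For $d\in\mathcal P_s\setminus\{0\}$, this index is at most $k$:

- If $t_0>z_s$, the functions are analytic at $\tau=0$, so the $e_j$ are non-negative integers. Lemma 3 bounds the index by $m$.
- If $t_0=z_s$, each function is an analytic function plus a multiple of $\tau^\alpha$. So each $e_j$ is a non-negative integer or equals $\alpha$. If $d_s\ne0$, the order of vanishing is at most $\alpha$, and the index is at most $m$.
- If $t_0=z_s$ and $d_s=0$, then $f_d$ is analytic at $z_s$ and non-negative on both sides. Its order of vanishing is even. It is at most $m$, by Lemma 3 applied with $s-1$. Allowing for the exponent $\alpha$, the index is at most $2\lfloor m/2\rfloor+1$.

Lemma 4 now gives a subcone of $\mathcal K_\alpha$ of the required order that contains $\gamma(t)$ on a punctured one-sided neighborhood of $t_0$. The intervals $[z_s,z_{s+1}]$ are compact in the extended line. Finitely many such neighborhoods therefore cover them, apart from finitely many points. The sum of the corresponding subcones and of the rays through $\gamma$ at those points is $\mathcal K_\alpha$. □

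**Proof of Proposition 3.** In part (b), put $k=1$. In both parts, $n=2k+1$ satisfies $\alpha>n-2$. Restrict $\gamma$ to its first $n$ coordinates. For $t_1<\dots<t_k$ in $J=(z_n,z_{n+1})$, define

$$f(t)=\det\left[\gamma(t),\gamma(t_1),\gamma'(t_1),\dots,\gamma(t_k),\gamma'(t_k)\right].$$

The last $2k$ columns are independent. Otherwise a non-zero vector would annihilate them and one further $\gamma(t')$ with $t'\in J$, contrary to Lemma 1. Hence $f=f_d$ for some $d\ne0$.

Replace each $\gamma'(t_j)$ by $\gamma(t_j+\varepsilon)/\varepsilon$. The resulting determinant tends to $f(t)$ as $\varepsilon\downarrow0$. For $t\notin\{t_1,\dots,t_k\}$ and small $\varepsilon$, an even permutation sorts its columns, so it is non-negative by [Kar64]. Therefore $f\ge0$ and $d\in\mathcal K_{\alpha,n}^*$. By Lemma 1, the double zeros $t_1,\dots,t_k$ are the only zeros of $f$ in $J$.

(a) The cone $\mathcal K_{\alpha,n}$ is closed and pointed, and it is full-dimensional by Lemma 1. The criterion of [Ave19] applies to finite subsets of $\gamma(J)$.

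(b) Consider the planar section of $\mathcal K_{\alpha,3}$ with first coordinate 1. The supporting forms just constructed show that its boundary contains the arc

$$X(t)=\left(\frac{t-z_2}{t-z_1}\right)^\alpha,\qquad Y(t)=\left(\frac{t-z_3}{t-z_1}\right)^\alpha,\qquad t\in J.$$

If the section were semialgebraic, a non-zero polynomial $Q$ would vanish on its boundary. Continue the identity $Q(X(t),Y(t))=0$ analytically around $z_2$ and $z_3$. With $\theta=\exp(2\pi\mathrm i\alpha)$, we obtain

$$Q(\theta^jX(t),\theta^lY(t))=0\qquad\text{for all integers }j,l.$$

Since $\alpha$ is irrational, $Q$ vanishes on a product of two infinite sets. Thus $Q=0$, a contradiction. □

**Proof of Theorems 1 and 2.** Systems (5) and (6) restate the definitions in terms of the cones (2). Polyhedrality and the upper bounds follow from Propositions 1 and 2, with $\alpha=N-1$ for optimality and $\alpha=N-2$ for efficiency.

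For $\alpha\le1$ there is no negative statement to prove. Let $\alpha>1$ and $n+2\le T$. Intersect $\mathcal V_N$ with $v_{n+1}=v_{n+2}=0$. All its generators are non-decreasing. The boundary utilities, and the vectors $-\gamma(t)$ with finite $t>z_{n+1}$, increase strictly between these two coordinates. They must therefore be absent, and the constant term must vanish. So the section projects onto $-\mathcal K_{\alpha,n}$.

Likewise, all generators of $\mathcal M_N$ are non-negative, and only the $\gamma(t)$ with $t\le z_{n+1}$ vanish in coordinate $n+1$. So the section $v_{n+1}=0$ projects onto $\mathcal K_{\alpha,n}$.

Sections and projections do not raise the order, and they preserve semialgebraicity by the Tarski–Seidenberg theorem. In Proposition 3(a) we have $n<\alpha+2$, so $T\ge\alpha+4$ suffices. In Proposition 3(b), $T\ge5$ suffices. □

**Proof of Proposition 4.** By Taylor's formula, the smooth class consists of the functions

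$$c-\sum_{k=1}^{N-1}b_k(B-x)^k-\int_A^B(t-x)_+^{N-1}\rho(t)\,dt,$$

with $b_k\ge0$ and continuous $\rho\ge0$. The polynomial part contributes a polyhedral cone. It remains to identify the vectors $c^s$ in Proposition 1(b) that come from continuous densities.

Such a vector is zero or interior to $\mathcal H_\alpha$, because a non-zero density gives a positive integral to every non-zero non-negative polynomial. Conversely, continuous densities with compact support in the open interval yield a dense convex subcone of $\mathcal H_\alpha$. This subcone contains the interior, and such densities join continuously across the levels.

Fix an interior point $e$. The vector $c^s$ is zero or interior if and only if there are $\varepsilon$ and $\theta$ with

$$c^s-\varepsilon e\in\mathcal H_\alpha,\qquad \begin{pmatrix}\varepsilon&c_0^s\\c_0^s&\theta\end{pmatrix}\succeq0.$$

Indeed, $\varepsilon>0$ gives exactly the interior, while $\varepsilon=0$ forces $c_0^s=0$ and hence $c^s=0$. This adds one LMI of order 2 per interval. □
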